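# Causal Unlearnability from a First Mistake

Claude

*Autonomous unpublished manuscript*

## Abstract

The central negative result of Michael [2011] is that, if DNF formulas are hard to learn, an agent cannot learn even to weakly recognize the direct effects of an action. This holds for monotone causal laws, and for an agent that may fix all fluents but one.

We give a short and complete proof. Its one substantial step turns a barely successful recognizer into an accurate predictor, without changing the distribution of examples. Known tools for such a step construct hard sets of inputs or run a boosting procedure. We need only a vote, analyzed at the first position where it errs. The same argument proves the companion result for unrestricted fixing.

## 1 Introduction

An agent that has seen an action executed many times should be able to tell its real outcome from a false one. Theorem 1 of [Michael, 2011], which we take as the main theorem of that work, says that even a slight ability of this kind cannot be acquired efficiently. A proof by reduction from DNF learning has two obligations:

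**(O1)** Simulate the agent's sensor using examples of an unknown DNF formula.

**(O2)** Turn a recognizer that slightly beats guessing into a good approximation of the formula.

The published sketch addresses (O1), and we retain its ideas. It asserts (O2) without an argument, and this step is not routine. The domains in the sketch have one affected fluent, so recognizing its value weakly amounts to predicting the formula only weakly. Ordinary boosting [Schapire, 1990] does not bridge the gap, since it abandons the uniform distribution.

We know of no published complete proof. One can be assembled by taking independent copies of the formula and applying a uniform hard-core lemma [Holenstein, 2005], or the simpler amplification theorem of Holenstein and Schoenebeck [2011]. Our contribution is to replace that machinery with Lemma 1, whose proof uses only conditioning and the variance of an average. The result is longer than the sketch, which omits (O2), but simpler than any completion of it that we know.

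## 2 Domains and their Sensors

We recall the part of Michael's framework that we need.

A ***state*** assigns 0 or 1 to each ***fluent*** in a finite list $\mathcal F$. A ***causal law*** "$S$ `causes` $L$" has a set $S$ of literals as its body and a literal $L$ as its head. It is ***monotone*** if none of these literals is negated. A ***domain*** $c$ is a finite set of laws, and $|c|$ denotes its size.

All heads in this work are unnegated. Every state then has a unique ***successor***: the head of each law whose body holds becomes 1, and all other fluents persist. A ***model*** is a sequence of successive states, and we identify it with its initial state.

The agent calls $\mathtt{sense}(c,t\mid\mathtt{fix})$ with a tuple $\mathtt{fix}\in\{0,1,*\}^{|\mathcal F|}$. We always take $t=1$, so the call returns a random state and its successor. The former agrees with every entry of $\mathtt{fix}$ other than $*$. Its distribution may depend arbitrarily on $\mathtt{fix}$, but does not change between calls. A call with $\mathtt{fix}=*^{|\mathcal F|}$ is ***passive***, and any other call is ***active***.

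## 3 Recognition and the Hardness Assumption

A hypothesis $h$ is tested on a passively drawn state, paired with either its successor or a ***decoy***, each with probability $1/2$. It should accept the successor and reject the decoy. Its success rate is therefore

$$\tfrac12+\tfrac12\bigl(\Pr[h\text{ accepts the successor}]-\Pr[h\text{ accepts the decoy}]\bigr).\tag{1}$$

The decoy is arbitrary, so a guarantee on $h$ must hold for every rule that selects it. We require the decoy to differ from the successor. This only helps the agent, and without it no rate above $1/2$ could be guaranteed. As usual, hypotheses may have any representation that can be evaluated in polynomial time.

**Definition 1 (Weak Recognition)** *A class $\mathcal C$ of domains is **weakly learnable by recognition** by a hypothesis class $\mathcal H$ if there are an algorithm and a polynomial $p$ with the following property. Given a sensor for any $c\in\mathcal C$, the algorithm runs in time polynomial in $|\mathcal F|$ and $|c|$, and with probability at least $2/3$ returns some $h\in\mathcal H$ with success rate at least $1/2+1/p(|\mathcal F|,|c|)$.*

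A DNF learner receives labelled examples, drawn from a distribution $D$, of a formula with $n$ variables and at most $s$ terms. In time polynomial in $n,s,1/\varepsilon,1/\delta$, it must return, with probability at least $1-\delta$, a predictor with error at most $\varepsilon$ under $D$ [Valiant, 1984]. The ***DNF Learning Hardness*** assumption says that no such learner exists in either of two settings:

*(i)* $D$ is uniform.

*(ii)* $D$ is arbitrary, and the learner may also query the formula on inputs of its choice.

## 4 Prediction through the First Mistake

We deal with (O2) first, since it has nothing to do with causal laws. Fix a function $f:\{0,1\}^n\to\{0,1\}$ and a distribution $D$ on its inputs. For a tuple $x=(x_1,\dots,x_k)$ of inputs, let $y(x)=(f(x_1),\dots,f(x_k))$, and let $y^j(x)$ be $y(x)$ with its $j$-th bit flipped.

A ***test*** $T(x,y)$ returns 1 to accept the proposed labels $y$, and 0 to reject them. Put

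$$g_j(x)=T(x,y(x))-T(x,y^j(x)).$$

The test has ***advantage*** $\gamma$ if $\mathbb E_{x\sim D^k}[g_{J(x)}(x)]\ge\gamma$ for every rule $J$ that maps tuples to positions in $\{1,\dots,k\}$.

Draw a tuple $x$ and a list $R=(w^1,\dots,w^r)$ of further tuples, independently from $D^k$ and together with their labels. Define predictors $P_1,\dots,P_k$ as follows.

> **Predictor $P_j$ on input $z$.** For each $\ell\le r$, run $T$ twice on
> $$(x_1,\dots,x_{j-1},\,z,\,w^\ell_{j+1},\dots,w^\ell_k),$$
> labelling $z$ once with 0 and once with 1, and using the known labels elsewhere. Return the label of $z$ that was accepted more often, or 0 on a tie.

If $T$ is randomized, let $g_j$ denote the expected difference, and store independent coins for $T$ with each $w^\ell$ in $R$. In either case, $P_j$ is determined by $R$ and $x_1,\dots,x_{j-1}$.

**Lemma 1 (First Mistake)** *Suppose that $T$ has advantage $\gamma$, and let $\varepsilon\in(0,1)$. The probability $q$ that some $P_j$ has error at most $\varepsilon$ under $D$ satisfies*

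$$q\ \ge\ \gamma-(1-\varepsilon)^k-k/\sqrt r.$$

**Proof:** Try $P_1$ on $x_1$, then $P_2$ on $x_2$, and so on. Let $E_j$ be the event that the first mistake occurs at position $j$, and $N$ the event that there is no mistake.

Given $R$ and $x_1,\dots,x_{j-1}$, the event "$P_j$ has error above $\varepsilon$, yet is correct on $x_j$" has probability at most $1-\varepsilon$. All $k$ of these events thus hold together with probability at most $(1-\varepsilon)^k$. Hence

$$\Pr[N]\le q+(1-\varepsilon)^k.\tag{2}$$

Let $m_j=\mathbb E[g_j(x)\mid x_1,\dots,x_j]$. In the vote that computes $P_j(x_j)$, let $\hat m_j$ be the acceptance frequency of the right label minus that of the wrong label. Given $x_1,\dots,x_j$, this is an average of $r$ independent variables in $[-1,1]$ with mean $m_j$, so $\mathbb E|m_j-\hat m_j|\le1/\sqrt r$.

On $E_j$ the vote is wrong, so $\hat m_j\le0$ and $m_j\le|m_j-\hat m_j|$. Since $E_j$ is determined by $R$ and $x_1,\dots,x_j$, and $R$ is independent of $x$,

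$$\mathbb E[\mathbf 1_{E_j}\,g_j(x)]=\mathbb E[\mathbf 1_{E_j}\,m_j]\le 1/\sqrt r.\tag{3}$$

For each fixed $R$, let $J(x)$ be the position of the first mistake, or 1 if there is none. Apply the advantage of $T$ to this rule, average over $R$, and use (2) and (3):

$$\gamma\ \le\ \Pr[N]+\sum_{j=1}^k\mathbb E[\mathbf 1_{E_j}\,g_j(x)]\ \le\ q+(1-\varepsilon)^k+k/\sqrt r.\qquad\square$$

## 5 Unlearnability with Fast Sensors

### Monotone Domains are Hard to Recognize

To meet (O1), we let the action evaluate a formula on $k$ inputs at once. Following Michael, we give each literal its own fluent, and use the one fluent that the agent cannot fix to make active calls uninformative. As in his construction, ***uniform sensing*** means that passive calls draw uniformly among the models whose initial states encode inputs of the formula.

**Theorem 1 (Hardness for Monotone Laws; Michael [2011])** *Under DNF Learning Hardness, the class of domains with monotone laws is not weakly learnable by recognition by any hypothesis class. This remains so when $t=1$, sensing is uniform, and the agent may use any $\mathtt{fix}\in\{0,1,*\}^{|\mathcal F|-1}\times\{*\}$.*

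**Proof:** Suppose that $\mathcal L$ is such a learner. We use it to learn a DNF formula $f$, with $n$ variables and at most $s$ terms, from uniform examples. Let $k\ge2$ be chosen below.

*The domain.* For each $j\le k$, take a fluent $Y_j$, and a fluent $X_{j,\lambda}$ for each of the $2n$ literals $\lambda$. Add a last fluent $G$. For every $j$ and every term $\tau$ of $f$, include the monotone law

$$\{G\}\cup\{X_{j,\lambda}:\lambda\in\tau\}\ \ \mathtt{causes}\ \ Y_j.$$

Write $[x,y]$ for the state in which $G=1$, each $X_{j,\lambda}$ has the value of $\lambda$ on $x_j$, and each $Y_j$ has the value $y_j$. The successor of $[x,0^k]$ is $[x,y(x)]$.

*The sensor.* A passive call returns $[x,0^k]$ and its successor, for uniform $x$. This takes $k$ labelled examples of $f$. An active call obeys $\mathtt{fix}$, sets $G=0$, and fills the remaining fluents uniformly. That state is its own successor, so no examples are needed.

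Run $\mathcal L$ with this sensor to obtain $h$, and put $T(x,y)=h([x,0^k],[x,y])$. Every rule $J$ gives a legal decoy $[x,y^{J(x)}(x)]$. Both $|\mathcal F|$ and $|c|$ are polynomial in $nsk$. So by (1), with probability at least $2/3$, the test $T$ has advantage $\gamma=(nsk)^{-d}$, for a constant $d$ that depends only on $\mathcal L$.

*The predictor.* Take the least $k\ge2$ with $e^{-\varepsilon k}\le(nsk)^{-d}/3$, so that $k=O(\varepsilon^{-1}\log(2ns/\varepsilon))$. Take $r=\lceil9k^2/\gamma^2\rceil$. By Lemma 1, running $\mathcal L$ and then forming $P_1,\dots,P_k$ from fresh examples yields a predictor of error at most $\varepsilon$ with probability at least $2\gamma/9$.

Repeat this independently $M=\lceil5\gamma^{-1}\ln(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the $kM$ candidates has error at most $\varepsilon$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(kM/\delta))$ fresh examples estimate all their errors to within $\varepsilon/2$, with probability at least $1-\delta/2$. The candidate with the best estimate then has error at most $2\varepsilon$.

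All steps take polynomial time, contradicting part *(i)* of the assumption. $\square$

The decoy rule in this proof depends on $h$. One might prefer to fix the rule before training, and average the success rate over training as well. The proof covers that convention too: let $T$ be the randomized test that trains afresh before answering, and count its training examples among its coins.

Uniform sensing cannot be taken to mean that every unfixed fluent is an independent fair coin on every call, for the theorem would then be false. Repeating a call would let the agent fix the last fluent. The next value of each fluent is a monotone DNF formula, and such formulas are learnable with queries [Angluin, 1988].

One could instead ask that just the passive calls be uniform over all $2^{|\mathcal F|}$ states. Neither the original construction nor ours establishes that variant. In the original construction, the one affected fluent would already be true half of the time, which gives a recognizer a success rate of $3/4$. Any proof of the variant would also show that monotone DNF formulas are hard to learn from uniform examples. A statistical-query lower bound is known for that problem [Foroughmand-Araabi and Goliaei, 2026], but we know of no reduction to it from general DNF learning.

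### Unrestricted Fixing does not Help

Since Lemma 1 holds for every distribution, the second negative result of [Michael, 2011] needs no boosting either.

**Theorem 2 (Hardness with Unrestricted Fixing; Michael [2011])** *Under DNF Learning Hardness, the class of domains with unnegated heads is not weakly learnable by recognition by any hypothesis class. This remains so when $t=1$ and the agent may use any $\mathtt{fix}\in\{0,1,*\}^{|\mathcal F|}$.*

**Proof:** Suppose that there is such a learner, and let $f$ be available through queries and through examples from $D$. Take as fluents $k$ copies of the variables of $f$, together with $Y_1,\dots,Y_k$. Each term of $f$, written on the $j$-th copy, causes $Y_j$. States are now pairs $[x,y]$, and the successor of $[x,y]$ is $[x,y\vee y(x)]$.

Answer a passive call with $[x,0^k]$ and its successor, for $x\sim D^k$, using $k$ examples. Answer an active call by setting the unfixed fluents to 0, and computing the successor with $k$ queries. The construction of $T$ and of the predictor in the proof of Theorem 1 now applies unchanged, with $D$ in place of the uniform distribution. This contradicts part *(ii)* of the assumption. $\square$

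## 6 Conclusions

Both negative results of [Michael, 2011] follow from one choice of decoy: flip the first effect that a vote predicts wrongly. The recognizer can have almost no advantage against this decoy unless the votes, with noticeable probability, make no mistake at all.

The closest earlier argument is that of Holenstein and Schoenebeck [2011, Theorems 3 and 4]. They also fix a labelled prefix, sample the suffix, compare the two labels of one input, and let the hard inputs depend on the test and the prefix. Such comparisons go back to Levin's proof of the XOR lemma [Levin, 1987; Goldreich *et al.*, 1995]. We claim none of these ideas as new.

Holenstein and Schoenebeck obtain indistinguishability with tight parameters. To do so they order the inputs by acceptance gap, search for a threshold that balances the gaps, estimate the density of the resulting set, interpolate a randomized prediction rule, and apply a hybrid argument. Recognition calls only for a one-sided bound, and the first-mistake decoy provides it without any of those steps. It likewise avoids the iterative reweighting behind constructive hard-core lemmas [Impagliazzo, 1995; Holenstein, 2005].

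Boneh and Lipton [1993] use independent copies to amplify weak learning under the uniform distribution, by way of the XOR lemma, of which Viola [2026] gives new short proofs. That route does not apply directly here. A recognizer does not supply a predictor for the parity of the labels, and the parity of many copies of a formula need not have a small DNF representation.

It would be interesting to know whether Theorem 1 survives when passive sensing is uniform over all states.

## References

[Angluin, 1988] Dana Angluin. Queries and Concept Learning. *Machine Learning*, 2(4):319–342, 1988.

[Boneh and Lipton, 1993] Dan Boneh and Richard Lipton. Amplification of Weak Learning under the Uniform Distribution. In *Proceedings of COLT'93*, pages 347–351, 1993.

[Foroughmand-Araabi and Goliaei, 2026] Mohammad-Hadi Foroughmand-Araabi and Sama Goliaei. Non-Evolvability of Monotone DNF under the Uniform Distribution. arXiv:2611.39749, 2026.

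[Goldreich *et al.*, 1995] Oded Goldreich, Noam Nisan, and Avi Wigderson. On Yao's XOR-Lemma. ECCC Report TR95-050, 1995.

[Holenstein, 2005] Thomas Holenstein. Key Agreement from Weak Bit Agreement. In *Proceedings of STOC'05*, 2005.

[Holenstein and Schoenebeck, 2011] Thomas Holenstein and Grant Schoenebeck. General Hardness Amplification of Predicates and Puzzles. In *Proceedings of TCC'11*, 2011. Theorem numbers follow arXiv:1002.3534.

[Impagliazzo, 1995] Russell Impagliazzo. Hard-Core Distributions for Somewhat Hard Problems. In *Proceedings of FOCS'95*, 1995.

[Levin, 1987] Leonid Levin. One-Way Functions and Pseudorandom Generators. *Combinatorica*, 7(4):357–363, 1987.

[Michael, 2011] Loizos Michael. Causal Learnability. In *Proceedings of IJCAI'11*, 2011.

[Schapire, 1990] Robert Schapire. The Strength of Weak Learnability. *Machine Learning*, 5(2):197–227, 1990.

[Valiant, 1984] Leslie Valiant. A Theory of the Learnable. *Communications of the ACM*, 27:1134–1142, 1984.

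[Viola, 2026] Emanuele Viola. Revisiting the XOR Lemma. ECCC Report TR26-033, Revision 1, 2026.
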